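\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\ES}{\mathcal E_S}
\newcommand{\EC}{\mathcal E_C}
\newcommand{\ECL}{\mathcal E_{CL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Cross-Learning without an Oracle:\\ Choosing the Centrality Parameter from the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-learning fits $T$ tasks jointly by confining their $d$-dimensional parameters to a common ball of radius $\eps$. With Gaussian data, it is known to outperform separate and consensus estimation when an oracle that sees the true parameters selects $\eps$. This paper removes the oracle. We give an explicit data-driven radius that strictly reduces the mean squared error of \emph{every task}, for all parameters and sample sizes, when $d\geq3$. No such radius exists when $d\leq2$. A second rule is strictly better than separate estimation on average over the tasks, and matches the oracle up to a remainder of order $\sqrt{d/T}$ times the square root of a logarithm. It also outperforms consensus outside two explicit exceptional regions. With many tasks, neither region can be removed and the remainder has optimal order, including the logarithm. For scalar tasks, no data-driven radius uniformly improves even the average error, however many tasks there are.
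\end{abstract}

\section{Introduction}

When several related models are fitted from small datasets, one must decide how much information they should share. Fitting each model alone gives high variance, and fitting one model to everything gives bias. Cross-learning \cite{source,cervino} reduces this decision to one number, the radius $\eps$ of a ball with a free center that must contain all the fitted parameters.

Agorio, Cervi\~no, Calvo-Fullana, Ribeiro and Bazerque \cite[Theorem 1]{source} analyze this estimator for Gaussian means. Writing $\ECL(\eps)$, $\EC$ and $\ES$ for the squared errors of cross-learning, consensus and separate estimation, they obtain
\begin{equation}\label{eq:source}
\E\Big[\inf_{\eps>0}\ECL(\eps)-\EC\Big]<0,\qquad
\E\Big[\inf_{\eps>0}\ECL(\eps)-\ES\Big]<0 .
\end{equation}
The radius in \eqref{eq:source} minimizes the realized error, so it depends on the unknown parameters. The earlier analysis of two scalar tasks in \cite{cervino} also uses the true parameters. Neither result says whether a radius computed from the data can deliver an improvement.

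Guarantees of that kind exist for other estimators. They originate with Stein \cite{stein56} and James and Stein \cite{js}, and extend to certain thresholding rules \cite{zhou,maruyama}. The closest ones for an individual task are those of Green and Strawderman \cite{green} and Jing et al.\ \cite[Theorem 2.1]{jing}, who shrink a target estimate along the line toward a second estimate. For many tasks, there are risk bounds for data-driven convex combinations of sample means \cite{blanchard}, and penalized estimators that retain the single-task rate up to constant or logarithmic factors \cite{duan,kim}. Another line of work studies tuning itself, by matching the residual of a projection to the noise level \cite{chatterjee} or by minimizing Stein's unbiased risk estimate (SURE) \cite{stein81,tibshirani,bellec}. The resulting bounds carry positive remainders, so they do not give the exact signs in \eqref{eq:source}. Cross-learning poses a further difficulty: its center is defined implicitly, and one radius must serve all tasks at once.

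This paper makes three contributions. First, we show that the root of one monotone equation is a radius that improves every task, even when the noise variance is unknown. Second, we combine this radius with SURE to approach the oracle in \eqref{eq:source} while keeping the strict inequalities, apart from two exceptional regions for consensus. Third, we prove converses for the dimension threshold, the remainder and the exceptional regions. These results are collected in Theorem~\ref{thm:main}.

\section{Multi-Task Learning}

We observe $y_{ti}=\theta_t^\star+\eta_{ti}\in\reals^d$ for $t=1,\dots,T$ and $i=1,\dots,N_t$, where $T\geq2$, the $\theta_t^\star$ are deterministic, and the $\eta_{ti}\sim\mathcal N(0,\sigma^2I)$ are independent. The separate estimator of task $t$ is its sample mean $X_t\sim\mathcal N(\theta^\star_t,v_tI)$, with $v_t=\sigma^2/N_t$. The consensus estimator is $\bar X=T^{-1}\sum_tX_t$. The cross-learning estimator of \cite{source} is
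\begin{equation}\label{eq:CL}
\{\theta_t^\dag(\eps)\},\theta_g^\dag\in\argmin_{\{\theta_t\},\theta_g}\sum_{t=1}^T\|X_t-\theta_t\|^2
\quad\text{subject to }\|\theta_t-\theta_g\|\leq\eps\text{ for all }t. \tag{$\bar{\rm P}_{\rm CL}$}
\end{equation}

We stack the tasks into vectors of dimension $p=dT$. For such a vector $z$, let $z^\circ=(z_t-\bar z)_t$ be its centered version, and define
\[
R(z)=\min_{c\in\reals^d}\max_t\|z_t-c\|,\qquad \Lambda(z)=\sum_t\|z_t\|.
\]
The seminorm $R$ is $1$-Lipschitz, and
\begin{equation}\label{eq:dual}
\ip{w}{z}\leq\Lambda(w)R(z)\quad\text{whenever }\textstyle\sum_tw_t=0 .
\end{equation}
The estimator $\theta^\dag(\eps)$ is the projection of $X$ onto the convex set $\{R\leq\eps\}$. We write
\[
\xi=X-\theta^\star,\qquad g=X-\theta^\dag(\eps),\qquad \rho_t=\|g_t\|,\qquad\lambda=\Lambda(g),
\]
and denote the covariance of $\xi$ by $\Sigma$.

\subsection{Bias, Variance and Tuning Rules}

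Passing from separate estimation to consensus adds a total squared bias $H$ and removes a total variance $H_0$, where
\[
H=\|\theta^{\star\circ}\|^2,\qquad H_0=\E\|\xi^\circ\|^2=d\,(1-1/T)\sum_tv_t .
\]
The better endpoint thus depends on the unknown $H$. A \emph{rule} $\hat\eps$ is any measurable choice of the radius from the samples. It may use $d$, $T$, the $N_t$ and, unless stated otherwise, $\sigma$.

\section{Performance Analysis}

As in \cite{source}, the errors are
\[
\ES=\frac1T\|\xi\|^2,\qquad \EC=\frac1T\sum_t\|\bar X-\theta_t^\star\|^2,\qquad
\ECL(\eps)=\frac1T\|\theta^\dag(\eps)-\theta^\star\|^2,
\]
so that $\E[\ES-\EC]=(H_0-H)/T$. A rule is \emph{safe} if $\E\ECL(\hat\eps)\leq\E\ES$ for all $\theta^\star$. In the proofs, $L_S$, $L_C$ and $L(\eps)$ are these errors multiplied by $T$. Outside Appendix~\ref{app:scalar}, the constants $c,C>0$ are absolute and may change from line to line.

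We will use the Laurent--Massart bounds \cite[Lemma 1]{lm}. If $W$ is a weighted sum of $k$ independent $\chi^2_1$ variables with weights in $[0,1]$, then for $x>0$,
\begin{equation}\label{eq:LM}
\Prob(W-\E W\geq2\sqrt{kx}+2x)\leq e^{-x},\qquad \Prob(W-\E W\leq-2\sqrt{kx})\leq e^{-x}.
\end{equation}

We begin with deterministic radii. The next proposition turns the negative derivative at $\eps=0$ found in \cite[Proposition 1]{source} into a bound for every $\eps$.

\begin{proposition}\label{prop:fixed}
Let $\mu=T^{-1}\E[\Lambda(X^\circ)-\Lambda(\xi^\circ)]$. For all $d\geq1$ and $\eps\geq0$,
\begin{equation}\label{eq:fixed}
\E[\ECL(\eps)-\EC]\leq\eps^2-2\mu\eps,\qquad
\mu\geq\frac1{4T}\min\Big\{\frac{H}{\sqrt{dv_{\max}}},\sqrt H\Big\}.
\end{equation}
If $H>0$, one of the radii $\mu$ and $R(\theta^\star)$ satisfies $\E\ECL(\eps)<\min\{\E\ES,\E\EC\}$.
\end{proposition}

\begin{proof}
The projection preserves the average over tasks, and $Q=\theta^\dag(\eps)^\circ$ is the projection of $X^\circ$ onto $\{R\leq\eps\}$. Hence
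\begin{equation}\label{eq:Q1}
L(\eps)-L_C=\|Q\|^2-2\ip{Q}{\theta^{\star\circ}}.
\end{equation}
Comparing $Q$ with the feasible point $(\eps'X^\circ_t/\|X^\circ_t\|)_t$ gives
\begin{equation}\label{eq:Q2}
2\ip Q{X^\circ}-\|Q\|^2\geq2\eps'\Lambda(X^\circ)-T\eps'^2\qquad(0\leq\eps'\leq\eps).
\end{equation}
Also $\ip Q{\xi^\circ}\leq\eps\Lambda(\xi^\circ)$ by \eqref{eq:dual}. Substituting $\theta^{\star\circ}=X^\circ-\xi^\circ$ in \eqref{eq:Q1} proves the first inequality.

For the second, scale so that $v_{\max}=1$. Each $\xi_t^\circ$ is isotropic, and its coordinates are distributed as a centered normal $Z$ of variance at most one. For $s\geq0$, the function
\[
k(s)=\E|s+Z|-\E|Z|=\int_0^s\Prob(|Z|\leq y)\,dy
\]
is convex and at least $\min\{s^2,s\}/3$. If $u$ is uniform on the unit sphere, then $\|y\|=c_d\E|\ip uy|$ with $c_d\leq\sqrt{\pi d/2}$. With $s_t=\|\theta_t^{\star\circ}\|$, Jensen's inequality yields
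\[
\E\|X_t^\circ\|-\E\|\xi_t^\circ\|=c_d\,\E k(s_t|u_1|)\geq c_d\,k(s_t/c_d)\geq\tfrac13\min\{s_t^2/c_d,s_t\}.
\]
The last expression is subadditive in $s_t^2$. Summing over $t$ proves \eqref{eq:fixed}.

If $0<H\leq H_0$, take $\eps=\mu$, for which $\E\ECL(\eps)<\E\EC\leq\E\ES$. If $H>H_0$, take $\eps=R(\theta^\star)$. Then $\theta^\star$ is feasible, so $L(\eps)\leq L_S-\|g\|^2$, and $g\neq0$ with positive probability.
\end{proof}

This implies \eqref{eq:source} whenever $H>0$, a condition that is necessary by \eqref{eq:Q1}. Both radii, however, still depend on $\theta^\star$. To obtain a rule, we fix a budget $a>0$ and set
\begin{equation}\label{eq:rule1}
\eps_a=\min\{\eps\geq0:\ \Gamma(X,\eps)\leq a\},\qquad \Gamma(X,\eps)=\ip gX+\frac{\lambda^2}4 .
\end{equation}
For two tasks, the first term of $\Gamma$ alone would produce a positive-part James--Stein estimator. The second term controls the interaction between tasks through their common radius. When $\sigma$ is unknown and some $N_t\geq2$, we use $S=\sum_{t,i}\|y_{ti}-X_t\|^2$. It is independent of $X$ and distributed as $\sigma^2\chi^2_\nu$, with $\nu=d\sum_t(N_t-1)$.

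The gain of each task is expressed through the weights
\[
b_t=\frac{\rho_t}{\rho_t+\eps},\qquad \beta_t=b_t\Big(1-\frac{b_t}{\sum_sb_s}\Big).
\]
Here $b_t=1$ if $\eps=0$, and $\beta_t=0$ if all the $b_s$ vanish. We also write $\bar\eps=\eps+\lambda/2$.

\begin{proposition}\label{prop:each}
Let $d\geq3$. Take either a constant $a\in(0,(d-2)v_{\min}]$ or
\[
a=\frac{(d-2)S}{(\nu+6)\max_tN_t}.
\]
Then, for every $\theta^\star$ and every task $t$, with $\beta_t$ evaluated at $\eps_a$,
\begin{equation}\label{eq:each}
\E\|\theta_t^\dag(\eps_a)-\theta_t^\star\|^2\leq dv_t-(d-2)v_t\,\E\beta_t<dv_t=\E\|X_t-\theta_t^\star\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Condition on $a$ and on the $X_s$ with $s\neq t$, and evaluate everything at $\eps=\eps_a$. By Lemmas~\ref{lem:geom} and \ref{lem:reg} in Appendix~\ref{app:aux}, the quantities $\eps$, $g$ and $\lambda$ are locally Lipschitz in $X_t$, with derivatives of polynomial growth. Also $\|g\|^2\leq\ip gX\leq a$. We claim that, wherever all three are differentiable,
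\begin{equation}\label{eq:div}
\operatorname{div}_{X_t}g_t\geq(d-2)\beta_t .
\end{equation}
Let a dot denote the derivative when $X_t$ moves along a unit vector $e\in\reals^d$.

Suppose first that $\dot\eps=0$. Since $g$ is Lipschitz in $\eps$, we may compute $\dot g$ with the radius held fixed. Lemma~\ref{lem:geom}(c) then gives
\begin{equation}\label{eq:tan}
\ip e{\dot g_t}\geq\min_{z\in\reals^d}\Big\{b_t\|e-z\|^2+\sum_{s\neq t}b_s\|z\|^2\Big\}=\beta_t .
\end{equation}
There are at least $d-1$ orthonormal directions of this kind. If $\eps_a=0$, there are $d$, because the radius is at its minimum, and \eqref{eq:div} follows.

If $\eps_a>0$, then $\Gamma=a$ nearby and $\lambda>0$. In the remaining direction, Lemma~\ref{lem:geom}(e) gives $\lambda\dot\eps=2\ip{g_t}e+\bar\eps\dot\lambda$. We use Lemma~\ref{lem:geom}(b), complete the square, and then use Lemma~\ref{lem:geom}(d):
\begin{equation}\label{eq:normal}
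\ip e{\dot g_t}\geq\dot\lambda\dot\eps
=\frac{\bar\eps\dot\lambda^2+2\ip{g_t}e\dot\lambda}{\lambda}
\geq-\frac{\rho_t^2}{\lambda\bar\eps}\geq-\beta_t .
\end{equation}
Adding \eqref{eq:normal} to $d-1$ copies of \eqref{eq:tan} proves \eqref{eq:div}.

Stein's identity $\E\ip{\xi_t}{g_t}=v_t\E\operatorname{div}_{X_t}g_t$ \cite{stein81} now yields
\begin{equation}\label{eq:stein}
\E\|\theta_t^\dag(\eps_a)-\theta_t^\star\|^2\leq dv_t+\E\rho_t^2-2(d-2)v_t\E\beta_t .
\end{equation}
Lemma~\ref{lem:geom}(d) gives $\rho_t^2\leq a\beta_t$. This proves the first inequality in \eqref{eq:each} for constant $a$.

For the second choice, write $a=\alpha S$, and let a dot denote the derivative in $a$ with $X$ fixed. Where $\eps_a>0$, we have $\dot\eps\leq0\leq\dot\lambda$ and $1=-\lambda\dot\eps+\bar\eps\dot\lambda$, so $\dot\lambda\leq1/\bar\eps$. Since $\eps=R(\theta^\dag)$, we also have $|\dot\eps|\leq\|\dot g\|$. Together with $\|\dot g\|^2\leq\dot\lambda|\dot\eps|$ from Lemma~\ref{lem:geom}(b), this gives $\|\dot g\|\leq1/\bar\eps$. Hence $|\partial_a\rho_t^2|\leq2\rho_t/\bar\eps\leq4\beta_t$. Where $\eps_a=0$, this derivative vanishes almost everywhere. Integration by parts against the $\chi^2_\nu$ density, as in \cite{efron}, gives
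\[
\E\rho_t^2=\sigma^2\E\Big[(\nu-2)\frac{\rho_t^2}S+2\partial_S\rho_t^2\Big]
\leq\alpha\sigma^2(\nu+6)\E\beta_t=(d-2)v_{\min}\E\beta_t ,
\]
where we used $\nu\geq3$. We substitute this in \eqref{eq:stein}.

It remains to show that $\E\beta_t>0$. Fix $a$ and the other tasks, and let $\|X_t\|\to\infty$. Then $\eps_a\geq R(X)-\sqrt a\to\infty$, so $\Gamma=a$ and $g\neq0$. If $g_t$ were zero, Lemma~\ref{lem:geom}(a) would place $\theta_g^\dag$ in the convex hull of the other $X_s$. All of them would then be within $\eps_a$ of it, contradicting $g\neq0$. Thus $\rho_t>0$, and hence $\beta_t>0$, for all large $\|X_t\|$.
\end{proof}

The rule $\eps_a$ protects every task, but its gain can be small. Our second rule departs from it only when the data show a large gain elsewhere. Choose units with $v_{\max}=1$, fix $\delta\in(0,1]$, and set $a=v_{\min}$ and $h=\delta/(4p)$. Let
\[
U(\eps)=\|g\|^2-2\tr(\Sigma\nabla_Xg)
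\]
be Stein's estimate of $L(\eps)-L_S$, with the Jacobian taken at fixed $\eps$. It vanishes for $\eps>R(X)$. Let $\tilde\eps$ be its smallest minimizer on the grid $\{h,2h,3h,\dots\}$. For a constant $A$, define
\[
\hat\ell=\log\frac{\|X^\circ\|^2+p}{a\delta},\qquad \hat\tau=A\Big(\sqrt{p\hat\ell}+\hat\ell\Big).
\]
The rule $\hat\eps$ selects the candidate with the lowest score, breaking ties in the order listed:
\begin{equation}\label{eq:rule2}
\eps_a\ \text{with score }0,\qquad h\ \text{with score }U(h)+\hat\tau,\qquad
\tilde\eps\ \text{with score }U(\tilde\eps)+2\hat\tau .
\end{equation}

\begin{proposition}\label{prop:oracle}
There are absolute constants $A$ and $C$ with the following property. Let $d\geq3$ and, in the original units, put
\begin{equation}\label{eq:kappa}
M=\frac{H+dTv_{\max}}{\delta v_{\min}},\qquad \kappa=Cv_{\max}\sqrt{\frac{d\log M}T}.
\end{equation}
For every $\theta^\star$, the rule \eqref{eq:rule2} satisfies $\E\ECL(\hat\eps)<\E\ES$ and $\E\ECL(\hat\eps)\leq\E\inf_\eps\ECL(\eps)+\kappa$. If $H\geq\delta v_{\max}$ and $\E[\ES-\EC]\notin(0,\kappa)$, then also $\E\ECL(\hat\eps)<\E\EC$.
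\end{proposition}

\begin{proof}
Take $v_{\max}=1$, so that $H_0\leq p-d$ and $M\geq6$. Put $\ell=\log M$ and $\tau=\sqrt{p\ell}+\ell$. We show that the first two candidates have margins of order at least $M^{-2}$, while a wrong selection costs at most $M^{-4}$.

\emph{Margins.} If $\eps_a>0$, then $a=\Gamma\leq T\ip gX$, since $\lambda^2\leq T\|g\|^2\leq T\ip gX$. Lemma~\ref{lem:geom}(d) and the Cauchy--Schwarz inequality for $\ip gX=\ip g{X^\circ}$ give
\[
\sum_t\beta_t\geq\frac{\|g\|^2}{\ip gX}\geq\frac{\ip gX}{\|X^\circ\|^2}\geq\frac a{T\|X^\circ\|^2+a}.
\]
The final bound also holds if $\eps_a=0$, when $\sum_t\beta_t=T-1$. By \eqref{eq:each} and Jensen's inequality,
\begin{equation}\label{eq:m1}
\E L(\eps_a)\leq\E L_S-\frac{a^2}{T(H+p)}\leq\E L_S-M^{-2}.
\end{equation}
If $H\geq\delta$, then \eqref{eq:fixed} gives $\mu\geq h\geq1/(4M)$, and so
\begin{equation}\label{eq:m2}
\E L(h)\leq\E L_C-Th^2\leq\E L_C-M^{-2}/8 .
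\end{equation}

\emph{A good event.} Let $x=C_1\ell$ and $s=\min\{1/2,\sqrt{x/p}\}$. Let $\Omega$ be the event that $\|\xi\|^2\leq2p+3x$, that $\|\xi^\circ\|^2\geq H_0-2\sqrt{px}$, and that every grid point $\eps\leq\sqrt H+\sqrt{2p+3x}$ satisfies
\begin{equation}\label{eq:dev}
|L(\eps)-L_S-U(\eps)|\leq s(\|g\|^2+2p)+2x/s .
\end{equation}
On $\Omega$, all other grid points exceed $R(X)$, so they satisfy \eqref{eq:dev} trivially. By \eqref{eq:LM} and Lemma~\ref{lem:conc}, $\Prob(\Omega^c)\leq C\sqrt{C_1}M^{2-C_1}$ for $C_1\geq1$. Moreover, $\|g\|\leq\|X^\circ\|$ gives $\sup_\eps L(\eps)\leq(2\|\xi\|+\sqrt H)^2$. By Cauchy--Schwarz, we can therefore fix an absolute $C_1$ such that
\begin{equation}\label{eq:bad}
\E\big[\sup_\eps L(\eps)\,\mathbf 1_{\Omega^c}\big]\leq M^{-4}.
\end{equation}

The following facts hold on $\Omega$, with constants independent of $A$. The ratio of $\|X^\circ\|^2+p$ to $H+p$ and its inverse are at most $2+2\|\xi\|^2/p\leq C\ell$. Since $\ell,\hat\ell\geq\log6$, it follows that
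\[
cA\tau\leq\hat\tau\leq CA\tau .
\]
Next, $\|g\|\leq1$ at $\eps_a$, so $|L(\eps_a)-L_S|\leq1+2\|\xi\|\leq C\tau$. Finally, \eqref{eq:dev} gives
\begin{equation}\label{eq:acc}
|L(\eps)-L_S-U(\eps)|\leq C\tau
\end{equation}
at three kinds of grid points:
\begin{itemize}
\item those with $U(\eps)\leq0$, where $\|g\|^2\leq2p$;
\item those with $L(\eps)\leq L_S$, where $\|g\|\leq2\|\xi\|$;
\item all of them if $H\leq p$, because $\|g\|\leq\sqrt H+\|\xi\|$.
\end{itemize}
We now fix $A$ so large that $\hat\tau$ exceeds twice each of these last two bounds $C\tau$.

\emph{Separate estimation.} On $\Omega$, a selected candidate other than $\eps_a$ has $U\leq-\hat\tau$. By \eqref{eq:acc}, its loss is at most $L_S-\hat\tau/2\leq L(\eps_a)$. Thus $L(\hat\eps)\leq L(\eps_a)$ on $\Omega$, and \eqref{eq:m1} and \eqref{eq:bad} give $\E L(\hat\eps)<\E L_S$.

\emph{The oracle.} Let $\eps^o$ minimize $L$ on the grid, so that $L(\eps^o)\leq L_S$. The path $\theta^\dag(\eps)$ is $\sqrt T$-Lipschitz and $\sqrt Th\leq1$. Hence $L(\eps^o)\leq\inf_\eps L(\eps)+2\|\xi\|+1$. On $\Omega$, the quantity $L(\hat\eps)-L_S$ exceeds the selected score by at most $C\tau$, and that score is at most $U(\eps^o)+2\hat\tau$. By \eqref{eq:acc} and \eqref{eq:bad},
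\[
\E L(\hat\eps)-\E\inf_\eps L(\eps)\leq C\tau .
\]
The left side is also at most $\E L_S\leq p$, and $\min\{\tau,p\}\leq2\sqrt{p\ell}$. Dividing by $T$ gives the remainder $\kappa$.

\emph{Consensus.} If $\E[\ES-\EC]\leq0$, the claim follows from $\E L(\hat\eps)<\E L_S$. Otherwise $\delta\leq H\leq H_0-T\kappa$. This forces $H\leq p$ and $\ell\leq p$, so $\tau\leq2\sqrt{p\ell}$. At $\eps=h$ we have $\|Q\|\leq1$. Therefore \eqref{eq:Q1} gives, on $\Omega$,
\[
L(h)-L_S\leq1+2\sqrt H+H-\|\xi^\circ\|^2\leq-T\kappa+C\tau .
\]
If the constant in $\kappa$ is large enough, the score of $h$ is negative, and $\eps_a$ is not selected. If $\tilde\eps$ is selected, then $U(\tilde\eps)\leq U(h)-\hat\tau$, and \eqref{eq:acc} gives $L(\tilde\eps)\leq L(h)$. Thus $L(\hat\eps)\leq L(h)$ on $\Omega$. Now \eqref{eq:m2} and \eqref{eq:bad} finish the proof, since $M^{-4}<M^{-2}/8$.
\end{proof}

We next show that the remainder $\kappa$ is needed, and that no single rule has the properties of both Propositions~\ref{prop:each} and \ref{prop:oracle}. The proof uses two outlying tasks, for which no radius is much better than one of the two endpoints. Its last step is a two-point argument in the spirit of Brown and Low \cite{brownlow}.

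\begin{proposition}\label{prop:lower}
Suppose that all the $v_t$ equal $v$ and that $T\geq Cd$. For every safe rule there is a $\theta^\star$ with $H_0/4\leq H\leq H_0$ at which
\begin{equation}\label{eq:lower}
\E\ECL(\hat\eps)\geq\E\EC+c\,v\sqrt{\frac{d\log(T/d)}T}.
\end{equation}
If the rule never increases the mean squared error of any task, then $\E\ECL(\hat\eps)\geq\E\EC+dv/4$ at some $\theta^\star$ with $H=H_0/2$.
\end{proposition}

\begin{proof}
Take $v=1$, $n=H_0=d(T-1)$ and $W=\|\xi^\circ\|^2\sim\chi_n^2$. For a unit vector $e$ and $\sqrt n/2\leq s\leq2\sqrt n$, let $\theta^\star=(s/\sqrt2)(e,-e,0,\dots,0)$. Then $H=s^2$ and $L_C-L_S=s^2-W$. Put $\varphi=\mathbf 1\{\hat\eps<c_0\sqrt n\}$, where $c_0\leq1/4$ is chosen below. We first prove that every rule satisfies
\begin{equation}\label{eq:key}
\E L(\hat\eps)\geq\E L_S+\E[\varphi\,(s^2-W)]-Cd .
\end{equation}

For $T$ large enough, Gaussian concentration shows that, outside an event of probability $CTe^{-cn}$,
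\[
\Lambda(X^\circ)\geq T\sqrt d/4,\qquad\|X^\circ\|\leq4\sqrt n,\qquad
\max_{t\geq3}\|X_t-(X_1+X_2)/2\|\leq c_0\sqrt n .
\]
Assume these bounds. If $\eps\geq c_0\sqrt n$, the ball centered at $(X_1+X_2)/2$ is optimal for the first two tasks and contains all the others. Only those two tasks move, so $L(\eps)\geq L_S-\|\xi_1\|^2-\|\xi_2\|^2$.

If $\eps<c_0\sqrt n$, apply \eqref{eq:Q2} with $\eps'=\min\{\eps,\sqrt d/4\}$. It gives $2\|Q\|\|X^\circ\|\geq\eps'\Lambda(X^\circ)$, so $\|Q\|^2\geq c_1T\min\{\eps^2,d\}$ with $c_1$ independent of $c_0$. Choose $c_0\leq c_1/6$. By \eqref{eq:dual} and \eqref{eq:Q1},
\[
L(\eps)-L_C\geq c_1T\min\{\eps^2,d\}-6\sqrt n\,\eps\geq-Cd .
\]
On the exceptional event, the expectation of $L_S+L_C$ is at most $Cn(Te^{-cn})^{1/2}\leq C$. This proves \eqref{eq:key}. Since $\E|W-n|\leq\sqrt{2n}$, it also follows that
\begin{equation}\label{eq:key2}
\E[L(\hat\eps)-L_C]\geq(n-s^2)(1-\E\varphi)-\sqrt{2n}-Cd .
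\end{equation}

Now let $K^2=\frac12\log(T/d)$, $s_+=\sqrt n+K$ and $s_-=\sqrt n-K/5$, with corresponding expectations $\E_\pm$. By assumption $K$ is large, $K/\sqrt n$ is small, and $d\leq\sqrt{2n}\,e^{-K^2}$. Put $x_0=0.8K^2$ and $w_0=n+2\sqrt{nx_0}+2x_0$. Then $w_0\leq s_+^2-K\sqrt n/10$, and integrating \eqref{eq:LM} gives $\E(W-w_0)_+\leq3\sqrt n\,e^{-x_0}$. For a safe rule, \eqref{eq:key} at $s_+$ implies
\[
0\geq\tfrac1{10}K\sqrt n\,\E_+\varphi-3\sqrt n\,e^{-x_0}-Cd,
\qquad\text{so}\qquad \E_+\varphi\leq Ce^{-0.8K^2}.
\]
Under $s_-$, the log-likelihood ratio of $s_-$ to $s_+$ is $\mathcal N(0.72K^2,1.44K^2)$. Splitting at the value $0.75K^2$ gives
\[
\E_-\varphi\leq e^{0.75K^2}\E_+\varphi+\Prob(\mathcal N(0,1)>K/40)\leq\tfrac12 .
\]
At $s_-$, the right side of \eqref{eq:key2} is therefore at least $cK\sqrt n$. This is \eqref{eq:lower}.

For the last claim take $s^2=n/2$. When $\varphi=1$, we have $\|\theta_1^\dag-\theta_2^\dag\|\leq\sqrt n/2$, whereas $\|\theta_1^\star-\theta_2^\star\|=\sqrt n$. The squared errors of these two tasks then add up to at least $n/8$. Their expected sum is at most $2d$, so $\E\varphi\leq16/(T-1)$. The right side of \eqref{eq:key2} is then at least $dT/4$.
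\end{proof}

The remaining restrictions concern nearly identical tasks and low dimension.

\begin{proposition}\label{prop:limits}
The following hold for all $T\geq2$ and all sample sizes.
\begin{enumerate}
\item[(a)] No rule has $\E\ECL(\hat\eps)<\E\EC$ for all $\theta^\star$ with $H>0$.
\item[(b)] If $d\leq2$, a rule that never increases the mean squared error of task $t$ never decreases it.
\item[(c)] If $d=1$, every safe rule has $\theta^\dag(\hat\eps)=X$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:Q1}, a rule as in (a) has $\E\|Q-\theta^{\star\circ}\|^2<H$. Letting $\theta^\star\to0$, Fatou's lemma gives $Q=0$ almost surely under $\theta^\star=0$, and hence under every $\theta^\star$. The estimator is then consensus itself, a contradiction.

For (b), fix the other parameters. The remaining data are independent of $X_t$, with a law that does not involve $\theta_t^\star$. Thus $\E[\theta_t^\dag(\hat\eps)\mid X_t]$ is an estimator of $\theta_t^\star$, and by Jensen's inequality its risk is at most that of $\theta_t^\dag(\hat\eps)$. For $d\leq2$, no estimator based on $X_t$ has risk at most $dv_t$ everywhere and less than $dv_t$ somewhere \cite{stein56}.

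Part (c) is proved in Appendix~\ref{app:scalar}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider $T\geq2$ Gaussian tasks in $\reals^d$, with deterministic parameters and arbitrary sample sizes.
\begin{enumerate}
\item[(i)] A rule such that
\[
\E\|\theta_t^\dag(\hat\eps)-\theta_t^\star\|^2<\E\|X_t-\theta_t^\star\|^2\quad\text{for every task $t$ and every }\theta^\star
\]
exists if and only if $d\geq3$. The rule \eqref{eq:rule1}, with $a$ as in Proposition~\ref{prop:each}, has this property. It does not need $\sigma$ if some $N_t\geq2$.
\item[(ii)] Let $d\geq3$ and $\delta\in(0,1]$, let $\sigma$ be known, and define $\kappa$ by \eqref{eq:kappa}. The single rule \eqref{eq:rule2} satisfies
\begin{align*}
&\E[\ECL(\hat\eps)-\ES]<0&&\text{for every }\theta^\star,\\
&\E[\ECL(\hat\eps)-\inf_{\eps>0}\ECL(\eps)]\leq\kappa&&\text{for every }\theta^\star,\\
&\E[\ECL(\hat\eps)-\EC]<0&&\text{unless }H<\delta v_{\max}\text{ or }0<\E[\ES-\EC]<\kappa .
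\end{align*}
\item[(iii)] If $d\geq3$, $N_t=N$ for all $t$, and $T\geq Cd^2$, then up to absolute constant factors,
\[
\inf_{\hat\eps\ \mathrm{safe}}\ \sup_{\theta^\star:\,H\leq H_0}\E\Big[\ECL(\hat\eps)-\inf_{\eps>0}\ECL(\eps)\Big]\asymp\frac{\sigma^2}N\sqrt{\frac{d\log T}T}.
\]
\item[(iv)] If $d=1$, every safe rule returns the separate estimator almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:each} and \ref{prop:limits}(b). Part (ii) is Proposition~\ref{prop:oracle}, and part (iv) is Proposition~\ref{prop:limits}(c). For the upper bound in (iii), take $\delta=1$, so that $M\leq2dT$. The lower bound follows from \eqref{eq:lower}, because $\inf_{\eps>0}\ECL(\eps)\leq\EC$ and $\log(T/d)\geq\frac12\log T$.
\end{proof}

With equal sample sizes, $\kappa$ is a fraction $O(\sqrt{\log M/(dT)})$ of the error of separate estimation. The first exceptional region in (ii) can be made as small as desired, at a logarithmic cost in $\delta$, but it cannot be removed by Proposition~\ref{prop:limits}(a). For the second, \eqref{eq:lower} shows that every safe rule loses to consensus at a point where $\E[\ES-\EC]$ is at least of the order in (iii). Part (iv) contrasts with James--Stein shrinkage toward $\bar X$, which improves the average error of four or more scalar tasks with equal variances.

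\section{Tuning Algorithms}

Both rules need only a solver for \eqref{eq:CL}. Since $\Gamma$ is continuous and nonincreasing in $\eps$, the radius $\eps_a$ is found by bisection on $[0,R(X)]$. The rule \eqref{eq:rule2} also evaluates $U$ at the grid points below $R(X)$. Differentiating the equations of Lemma~\ref{lem:geom}(a) gives, at these points and for almost every $X$,
\[
\tr(\Sigma\nabla_Xg)=\sum_tv_t\tr\Big(J_t-J_t\Big(\sum_sJ_s\Big)^{-1}J_t\Big),
\]
where $J_t=b_tI+(1-b_t)g_tg_t^\top/\rho_t^2$ if $\rho_t>0$, and $J_t=0$ otherwise. We have not computed a numerical value for the constant $A$.

\section{Conclusions}

In dimension three or more, the advantage of cross-learning does not depend on an oracle. One data-driven radius improves every task. Another improves the average error everywhere, approaches the best realized radius, and outperforms consensus outside two regions. For many tasks of equal size, its distance to the oracle is optimal in order among safe rules. One case remains open: for $d=2$ and $T\geq3$, we have ruled out improving every task, but we have not determined whether the average error can be improved uniformly.

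\appendices
\section{Auxiliary Proofs}\label{app:aux}

We first collect the properties of the projection. The symbol $\Delta$ denotes the difference between the values at $(X',\eps')$ and at $(X,\eps)$.

\begin{lemma}\label{lem:geom}
The solution of \eqref{eq:CL} has the following properties.
\begin{enumerate}
\item[(a)] $g_t=b_t(X_t-\theta_g^\dag)$, $\sum_tg_t=0$, and $\ip g{\theta^\dag}=\lambda\eps$. In particular $\ip gX=\|g\|^2+\lambda\eps$, and $R(\theta^\dag)=\eps$ if $g\neq0$.
\item[(b)] $\|\Delta g\|^2\leq\ip{\Delta g}{\Delta X}-\Delta\lambda\,\Delta\eps$. Hence $g$ is $1$-Lipschitz in $X$ and $\sqrt T$-Lipschitz in $\eps$, and $\lambda$ is nonincreasing in $\eps$.
\item[(c)] If $\eps'=\eps$, then $\ip{\Delta g}{\Delta X}\geq\min_{z}\sum_t\frac12(b_t+b_t')\|\Delta X_t-z\|^2$.
\item[(d)] $\rho_t^2\leq\beta_t\ip gX\leq\beta_t\lambda\bar\eps$ and $\rho_t\leq2\beta_t\bar\eps$.
\item[(e)] At an interior point of a curve where $X,\eps,g,\lambda$ are differentiable, $\dot\Gamma=2\ip g{\dot X}-\lambda\dot\eps+\bar\eps\dot\lambda$.
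\end{enumerate}
\end{lemma}

\begin{proof}
(a) As in \cite[Lemma 2]{source}, $\theta_t^\dag$ is the projection of $X_t$ onto the ball of radius $\eps$ around $\theta_g^\dag$. This gives the formula for $g_t$, and also $\ip{g_t}{\theta_t^\dag-\theta_g^\dag}=\rho_t\eps$. A common translation preserves feasibility, so optimality gives $\sum_tg_t=0$. Summing over $t$ gives $\ip g{\theta^\dag}=\lambda\eps$, and the last claim follows from \eqref{eq:dual}.

(b) By (a) and \eqref{eq:dual},
\[
\ip{\Delta g}{\Delta\theta^\dag}\geq\lambda\eps+\lambda'\eps'-\lambda\eps'-\lambda'\eps=\Delta\lambda\,\Delta\eps .
\]
Substitute $\Delta\theta^\dag=\Delta X-\Delta g$. The Lipschitz bound in $\eps$ uses $|\Delta\lambda|\leq\sqrt T\|\Delta g\|$.

(c) Put $z_t=X_t-\theta_g^\dag$. By (a), $\ip{\Delta g}{\Delta X}=\sum_t\ip{\Delta g_t}{\Delta z_t}$, and
\[
\ip{\Delta g_t}{\Delta z_t}=\tfrac12(b_t+b'_t)\|\Delta z_t\|^2+\tfrac12(b_t'-b_t)(\|z_t'\|^2-\|z_t\|^2).
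\]
The last term is nonnegative because $b_t$ is a nondecreasing function of $\|z_t\|$.

(d) We may assume $\rho_t>0$. From $\sum_sg_s=0$ we get $\rho_s\leq\lambda/2$ for every $s$. Thus $\|g\|^2\leq\lambda^2/2$, which gives $\ip gX\leq\lambda\bar\eps$. By Cauchy--Schwarz,
\[
\ip gX=\sum_{s:\rho_s>0}\frac{\rho_s^2}{b_s}\geq\frac{\rho_t^2}{b_t}+\frac{(\lambda-\rho_t)^2}{\sum_{s\neq t}b_s}\geq\frac{\rho_t^2}{\beta_t}.
\]
The map $\rho\mapsto\rho/(\rho+\eps)$ is nondecreasing and subadditive, so $b_t\leq\sum_{s\neq t}b_s$. Hence $b_t\leq2\beta_t$ and $\rho_t=b_t(\rho_t+\eps)\leq2\beta_t\bar\eps$.

(e) With $g$ and $\lambda$ frozen, $\ip g{\theta^{\dag\prime}}-\lambda\eps'$ is nonpositive along the curve and vanishes at the given point. Therefore $\ip g{\dot X-\dot g}=\lambda\dot\eps$. Substitute this in the derivative of $\Gamma=\|g\|^2+\lambda\eps+\lambda^2/4$.
\end{proof}

\begin{lemma}\label{lem:reg}
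The radius $\eps_a(X)$ is nonincreasing in $a$ and locally Lipschitz in $(X,a)$ for $a>0$. On $\|X\|\leq B$, its Lipschitz constant in $X$ is at most $2T^2B^2/a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geom}(b) and (e), $\Gamma$ is Lipschitz in $\eps$ with $\partial_\eps\Gamma\leq-\lambda$ almost everywhere. It vanishes for $\eps\geq R(X)$. Hence $\eps_a$ is well defined and nonincreasing in $a$, and $\Gamma=a$ when $\eps_a>0$.

On $\|X\|\leq B$ we have $\|g\|\leq B$. It follows that $\Gamma\leq TB\lambda$ and that $\Gamma$ is $2TB$-Lipschitz in $X$. Suppose that $\eps=\eps_a(X)<\eps'=\eps_{a'}(X')$. For the data $X'$, we have $\Gamma\geq a'$ and thus $\lambda\geq a'/(TB)$ throughout $[\eps,\eps']$. Therefore
\[
\frac{a'}{TB}(\eps'-\eps)\leq\Gamma(X',\eps)-a'\leq2TB\|X'-X\|+|a-a'| .\qedhere
\]
\end{proof}

Bellec and Zhang \cite{bellec} bound the variance of SURE. We need exponential tails, which follow from the classical Gaussian change of variables; see, e.g., \cite{ustunel}.

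\begin{lemma}\label{lem:conc}
Let $v_{\max}=1$. For fixed $\eps\geq0$, $x>0$ and $0<s\leq1/2$, inequality \eqref{eq:dev} holds with probability at least $1-2e^{-x}$.
\end{lemma}

\begin{proof}
The map $g$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,\{R\leq\eps\})^2$. Its Jacobian $J$ is therefore almost everywhere symmetric with $0\preceq J\preceq I$, and $\Sigma J$ has eigenvalues in $[0,1]$. For $u=\pm s$, the map $X\mapsto X+u\Sigma g$ is a bi-Lipschitz bijection. Changing variables in the Gaussian density gives
\[
\E\Big[\det(I+u\Sigma J)\exp\Big(-u\ip\xi g-\tfrac12u^2\ip g{\Sigma g}\Big)\Big]=1 .
\]
Since $\log(1+y)\geq y-y^2$ for $|y|\leq1/2$, we obtain
\[
\E\exp\Big(u\big(\tr\Sigma J-\ip\xi g\big)-s^2\big(\|g\|^2/2+p\big)\Big)\leq1 .
\]
Apply Markov's inequality for both signs, and note that $L(\eps)-L_S-U(\eps)=2(\tr\Sigma J-\ip\xi g)$.
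\end{proof}

\section{Proof of Proposition~\ref{prop:limits}(c)}\label{app:scalar}

We integrate the risk inequality against spreading priors, following Blyth's method \cite{blyth}. The priors are concentrated on a tube along an extremal direction in which $g$ fails to decay. Throughout, $d=1$ and $g$ is evaluated at a safe rule. Constants may depend on $T$, the $v_t$ and the rule.

\emph{The integrated inequality.} Equip $\mathcal H=\{y\in\reals^T:\sum_ty_t/v_t=0\}$ with the inner product $(y,y')=\sum_ty_ty'_t/v_t$ and its norm $|\cdot|$. Let $Y$ be $X$ minus its mean with weights $1/v_t$, and put $G=(v_tg_t)_t\in\mathcal H$. For $\theta^\star\in\mathcal H$, the vector $Y-\theta^\star$ is standard Gaussian on $\mathcal H$. The rest of the data is independent of $Y$, with a law that does not involve $\theta^\star$. Integrals $dY$ below include the average over that part of the data.

Safety means that $\E[\|g\|^2-2(G,Y-\theta^\star)]\leq0$. Let $f\geq0$ be integrable on $\mathcal H$ with finite second moment, and put $m(y)=\E f(y+\zeta)$, with $\zeta$ standard Gaussian. Since $\|g\|\leq C|Y|$, we may integrate against $f(\theta^\star)$ to obtain
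\begin{equation}\label{eq:blyth}
\int\big(\|g\|^2m+2(G,\nabla m)\big)\,dY\leq0 .
\end{equation}

Call a cone \emph{negligible} if $\|g\|^2|Y|^k$ is integrable on it for every $k\geq0$. By Cauchy--Schwarz, so is $\lambda|Y|^k$. Let $\mathcal Z$ be the compact set of unit vectors with no negligible conic neighborhood. By compactness, every closed cone disjoint from $\mathcal Z$ is negligible. If $\mathcal Z$ is empty, take $f$ to be the indicator of a growing ball. Dominated convergence in \eqref{eq:blyth} gives $\int\|g\|^2dY=0$, as required. Suppose then that $\mathcal Z$ is nonempty, and let $x$ maximize $R$ on $\mathcal Z$. We will show that $x\notin\mathcal Z$.

\emph{Coordinates near $x$.} Here $R(y)=(\max_ty_t-\min_ty_t)/2$. Let $I_+$ and $I_-$ index the largest and smallest entries of $x$. Let $\bar y_\pm$ be the weighted mean of $y$ on $I_\pm$, and define $w\in\mathcal H$ by $(w,y)=(\bar y_+-\bar y_-)/2$. Decompose $y$ orthogonally as
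\[
y=r\,w/|w|+z+q,
\]
where $z_t=y_t-\bar y_\pm$ on $I_\pm$ and $z_t=0$ elsewhere. In these coordinates $x=(r_0,0,q_0)$ with $r_0>0$. For some $c_2>0$,
\begin{equation}\label{eq:range}
R(y)\geq|w|r+c_2|z|\quad\text{for all }y,\qquad R(x)=|w|r_0 .
\end{equation}

Let $\mathcal K_\gamma$ be the cone of vectors $y$ with $|y/|y|-x|\leq\gamma$, where $\gamma$ is a small constant. On it, $r\geq r_0|y|/2$ and $|z|\leq2\gamma r/r_0$. Suppose that $Y\in\mathcal K_\gamma$ and $\lambda\leq\gamma|Y|$. Then the largest and smallest entries of $\theta^\dag$ lie in $I_+$ and $I_-$, respectively. So $g$ can be positive only on $I_+$ and negative only on $I_-$, and its sums on these sets are $\pm\lambda/2$. Thus $G$ has $r$-coordinate $\lambda|w|$ and $q$-coordinate zero. Since $(G,Y)\geq\lambda\eps\geq\lambda(R(Y)-\lambda)$, inequality \eqref{eq:range} gives
\begin{equation}\label{eq:expand}
(G,z)\geq c_2\lambda|z|-\lambda^2 .
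\end{equation}

\emph{The tube.} For $0<\eta<r_0/2$, let $\mathcal T=\{r\geq r_0-\eta,\ |q-q_0|\leq\eta\}$, and let $\mathcal T^*$ be the closed cone it generates. We claim that $\mathcal Z\cap\mathcal K_\gamma\cap\mathcal T^*$ shrinks to $\{x\}$ as $\eta\to0$. Any limit point $y$ has $q=sq_0$ with $0\leq sr_0\leq r$. By \eqref{eq:range} and the maximality of $x$,
\[
r+\frac{c_2|z|}{|w|}\leq r_0|y|=\sqrt{r^2+r_0^2|z|^2-(r^2-s^2r_0^2)|q_0|^2}.
\]
For small $\gamma$, this forces $z=0$ and then $q=(r/r_0)q_0$, so $y=x$. Fix $\eta$ so that the intersection lies in the interior of $\mathcal K_{\gamma/2}$.

For large $B$, for $B'\geq B$, and for a large constant $K$, set
\[
f_0=\mathbf 1_{B\mathcal T}\,(K+|z|^2)(1+r/B')^{-(T+4)},\qquad f=\mathbf 1_{\mathcal K_\gamma}f_0,\qquad m_0(y)=\E f_0(y+\zeta).
\]
Let $D=\mathcal K_{\gamma/2}\cap\{|Y|\geq r_0B/4\}$. We claim that, for every $k$ and uniformly in $B'$,
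\begin{equation}\label{eq:local}
\int_D\big(\|g\|^2m_0+2(G,\nabla m_0)\big)\,dY\leq C_kB^{-k}.
\end{equation}
To derive this from \eqref{eq:blyth}, write $\nabla m(Y)=\E[\zeta f(Y+\zeta)]$, and likewise for $m_0$. Both $f$ and $f_0$ vanish for $|y|<r_0B/2$ and are bounded by $K+|y|^2$. Fix a small $\eta_1>0$. The terms with $|\zeta|>\eta_1|Y|$ have $|\zeta|\geq c(B+|Y|)$, so they contribute $O(B^{-k})$. For $|\zeta|\leq\eta_1|Y|$ and $Y\in D$, we have $f(Y+\zeta)=f_0(Y+\zeta)$. For $|\zeta|\leq\eta_1|Y|$ and $Y\notin D$, the condition $f(Y+\zeta)\neq0$ implies that $|Y|\geq r_0B/4$, that $Y\notin\mathcal K_{\gamma/2}$, and that $Y$ is within $\eta_1|Y|$ of $\mathcal K_\gamma\cap\mathcal T^*$. For small $\eta_1$, these points lie in a fixed closed cone disjoint from $\mathcal Z$. They too contribute $O(B^{-k})$, which proves \eqref{eq:local}.

\emph{The contradiction.} The smoothed function factors as $m_0=F(r)\psi(q)(K'+|z|^2)$. Here $K\leq K'\leq K+T$, $0\leq F,\psi\leq1$, and $\int\psi\,dq\leq CB^T$. Before smoothing, the factor $F_0$ in $r$ has only an upward jump, so $F_0'\geq-(T+4)F_0/(B'+r)$ in the sense of distributions. Hence, for $r>0$,
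\[
F'(r)\geq-\frac{2(T+4)F(r)}{B'+r}-(T+4)e^{-r^2/8}.
\]

Consider first $Y\in D$ with $\lambda\leq\gamma|Y|$. We use \eqref{eq:expand} and $\|g\|^2\geq\lambda^2/T$. Apart from an error that decays faster than any power of $|Y|$, the integrand of \eqref{eq:local} is at least
\[
F\psi\Big[\Big(\frac KT-4\Big)\lambda^2+4c_2\lambda|z|-4(T+4)|w|\lambda\,\frac{K'+|z|^2}{B'+r}\Big].
\]
Take $K=6T$. Since $|z|/r\leq2\gamma/r_0$, for small $\gamma$ the bracket is at least $2\lambda^2+c_2\lambda|z|-C\lambda/(B'+r)$. Completing the square, the expression is at least
\begin{equation}\label{eq:final}
F\psi\Big[\lambda^2-\frac{C\,\mathbf 1\{|z|\leq C\}}{(B'+r)^2}\Big].
\end{equation}

Next consider $Y\in D$ with $\lambda>\gamma|Y|$. Splitting at $|\zeta|=|Y|^{1/2}$ gives $|\nabla m_0|\leq|Y|^{1/2}m_0+O(|Y|^{-k})$ for every $k$. For large $B$, the integrand is then at least $\lambda^2m_0/(2T)$, up to the same kind of error. So \eqref{eq:final} is again a lower bound.

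The negative term in \eqref{eq:final} integrates to at most $CB^T/B'$. For a small $\eta_2>0$, the ball $|Y-Bx|\leq\eta_2B$ lies in $D$, and $F\psi\geq c$ on it. Letting $B'\to\infty$ in \eqref{eq:local} therefore gives
\[
\int_{|Y-Bx|\leq\eta_2B}\lambda^2\,dY\leq C_kB^{-k}\qquad\text{for every $k$ and all large }B.
\]
The balls with $B=(1+\eta_2/2)^j$ cover a conic neighborhood of $x$, apart from a bounded set. That neighborhood is negligible, which contradicts $x\in\mathcal Z$. \hfill$\square$

\end{document}
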